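# Effective Resistance Sampling Preserves Deep Nonexpansive Graph Networks with Weak Attention at Every Node

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks are often accelerated by running them on a sample of the edges. Existing guarantees for spectral sparsification bound the error summed over all nodes, and they deteriorate with depth. We prove a guarantee that holds at every node and in every layer. It applies to networks with residual averaging, nonexpansive updates, and smooth multi-head attention scores whose derivatives are at most $1/20$. The network and its bounded input are fixed before sampling, and self-loops are adjusted to preserve degrees. On any connected unweighted graph with $N$ nodes, one effective resistance sample of $O(N\epsilon^{-2}\log^2(N/\epsilon))$ edges then keeps every hidden feature within $\epsilon$, with high probability. The bound does not depend on width. It does not depend on depth when the updates fix the origin, and depth enters only the logarithms when inputs are re-injected. For polynomially moderate $\epsilon$, no degree-preserving sample that ignores the features can save more than one logarithmic factor. A restriction on attention is necessary: if $1/20$ is replaced by any number above $1$, then $\Omega(N^2)$ edges can be required.

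## 1 Introduction

A graph neural network (GNN) classifies a node by repeatedly mixing its features with those of its neighbors (Kipf & Welling, 2017). Attention based GNNs compute the mixing weights from the features themselves (Veličković et al., 2018). This takes one score per edge, head and layer, which is expensive on dense graphs.

Srinivasa et al. (2020) proposed FastGAT, which samples $O(N\log N/\epsilon^2)$ edges by effective resistance and computes attention only on those. They observed that a single sample, reused in every layer, usually retains the accuracy of the full model. As an explanation, they state a bound of the form
$$\|\widehat H_{\rm full}-\widehat H_{\rm sparse}\|_F\le O(\epsilon)\,\|HW\|_F \tag{1}$$
for one layer with input $H$ and weight matrix $W$.

Three things separate (1) from that observation. First, predictions are made node by node, whereas (1) allows order $\epsilon^2N$ nodes to be entirely wrong. In semi-supervised learning these could include every labeled node. Second, iterating a one-layer bound gives an error that grows with depth, exponentially so when attention makes the layers expansive. Third, (1) assumes a sparsifier adapted to the attention coefficients of the layer, which are the quantities one hoped not to compute.

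In this paper, we close all three gaps for a class of deep nonlinear networks with attention. The difficulty is that the same sampling error enters every layer, and the hidden features soon depend on it. The spectral property of the sample is not enough to control this, so we prove a stronger property of the same sample.

Our contributions are the following.

- We prove that one sample of nearly linear size preserves a fixed network at **every node and every layer** (Theorem 1). The network must have residual averaging, nonexpansive updates and weak smooth attention, and the sample must preserve degrees through self-loops.
- We extend the result to networks that also contain stronger Lipschitz layers, at a constant factor per such layer (Corollary 1). We also cover weights trained on the sample, at a cost linear in their description length (Corollary 2).
- We show that the edge count is within one logarithm of optimal for samples that ignore the features, when $\epsilon$ is small and at least $N^{-1/20}$ (Theorem 2). Attention of strength above $1$ forces such samples to have quadratic size (Theorem 3).

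## 2 Related work

**Graph sparsification.** Spielman & Srivastava (2011) showed that effective resistance sampling preserves the Laplacian quadratic form. We use their sampler. Our conclusion does not follow from theirs, as Section 5 shows.

**Sparsification for GNNs.** The closest work after FastGAT is that of Krishnagopal (2026), who bounds the Frobenius error of multilayer polynomial-filter networks on spectral sparsifiers. The constant there accumulates over layers, attention is excluded, and nodewise error is listed as future work. Sun et al. (2026) analyze feature-aware sampling for one linear step. The stability bounds of Gama et al. (2020), and those of Gany et al. (2026) for attention, also use norms that sum over nodes. Cordonnier et al. (2024) obtain nodewise bounds, including for attention, on latent-position random graphs and with constants that grow with depth. Methods that draw fresh neighbors in each layer (Hamilton et al., 2017) need continued access to the full graph.

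**Techniques.** We use the matrix Bernstein inequality (Tropp, 2012). Entropy estimates for heat flow go back to Nash (1958). A potential that bounds total error independently of the number of steps appears in work on regular branching programs (Braverman et al., 2014). Our treatment of attention is modeled on the small-data theory of equations with quadratic nonlinearities (Koch & Tataru, 2001; Tevzadze, 2008). The main new ingredient is Lemma 3, which expresses the sampling error in the quantities these methods control.

## 3 Deep attention networks on a single edge sample

### 3.1 The network

Let $G$ be a connected undirected graph on $N\ge2$ nodes, with no loops, edge weights $w_{ij}>0$ and degrees $d_i$. Fix masses $m_i\ge2d_i$ and put
$$P_{ij}=\frac{w_{ij}}{m_i}\quad(j\ne i),\qquad P_{ii}=1-\frac{d_i}{m_i},\qquad \pi_*=\frac{\min_i m_i}{\sum_i m_i}. \tag{2}$$
Thus $P_{ii}\ge1/2$, which we call *residual averaging*. For an unweighted graph with the default choice $m_i=2d_i$, we have $\pi_*\ge N^{-2}$.

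We write $|\cdot|$ for the Euclidean norm. The input $h^0$ satisfies $|h_i^0|\le1$. For $\ell=0,\dots,L-1$, the network computes
$$h_i^{\ell+1}=\phi_i^\ell\big(T_i^\ell(h^\ell)\big),\qquad
T_i^\ell(h)_c=\frac{\sum_jP_{ij}\exp\big(s_c^\ell(h_i,h_j)\big)\,h_{jc}}{\sum_jP_{ij}\exp\big(s_c^\ell(h_i,h_j)\big)}. \tag{3}$$
Each coordinate $c$ may have its own score $s_c^\ell$, so any number of heads is allowed. Widths are arbitrary. We make two assumptions.

**(U) Nonexpansive updates.** For some $\theta_i^\ell\in[0,1]$, the map $\phi_i^\ell$ is $\theta_i^\ell$-Lipschitz and $|\phi_i^\ell(0)|\le1-\theta_i^\ell$.

**(S) Attention of strength $\beta$.** Every score $s(x,y)$ is $C^2$. For $|x|,|y|\le1$, the Euclidean norm of $\nabla_ys$ and the operator norms of $\nabla_x\nabla_ys$ and $\nabla_y^2s$ are at most $\beta$.

We measure re-injection of inputs by
$$\kappa_\ell=\max_i(1-\theta_i^\ell),\qquad \Theta=1+\sum_\ell\kappa_\ell\le L+1 .$$

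For example, $\mathrm{ReLU}(Wz)$ and $\mathrm{ELU}(Wz)$ with $\|W\|\le1$ satisfy (U) with $\theta=1$. Networks built from them have $\Theta=1$ at every depth. The initial residual $\mathrm{ReLU}(W((1-\alpha)z+\alpha h_i^0))$ has $\theta=1-\alpha$, and clamping a node to a label has $\theta=0$.

Dot-product scores $x^\top Ay$ satisfy (S) with $\beta=\|A\|$. The case $\beta=0$ is a convolutional network.

### 3.2 Sampling by effective resistance

**Definition 1.** The effective resistance of an edge is $R_{ij}=(\mathbf 1_i-\mathbf 1_j)^\top\mathcal L^\dagger(\mathbf 1_i-\mathbf 1_j)$, where $\mathcal L$ is the Laplacian of $G$.

The numbers $w_{ij}R_{ij}$ sum to $N-1$ over the edges.

> **Algorithm 1.** Input: $G$, the masses, and a budget $q$.
> 1. Choose a distribution $\mu$ on the edges with $\mu_{ij}\ge w_{ij}R_{ij}/(2N)$.
> 2. Start from $\tilde w=0$ and draw $q$ independent edges from $\mu$. Each draw of $ij$ adds $w_{ij}/(q\mu_{ij})$ to $\tilde w_{ij}$.
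> 3. Form $\tilde P$ from $\tilde w$ by (2), keeping the original masses $m_i$.
> 4. Run (3) from $h^0$ with $\tilde P$ in every layer and head. Call the features $\tilde h^\ell$.

This is the constant-sample version of FastGAT, with the importance weights kept inside the softmax and with degree errors absorbed by the self-loops.

**Complexity.** For polynomially bounded weights, Step 1 takes nearly linear time (Spielman & Srivastava, 2011) and is done once. Each head of each layer then evaluates $O(q+N)$ scores.

## 4 Theoretical analysis

We ask: *does a sample drawn without knowledge of the features preserve what a deep network computes at each individual node?* All proofs are in Appendix A.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Fix a graph, masses, an input and a network as in Section 3.1, satisfying (U) and (S) with $\beta\le1/20$. Let $\epsilon,\delta\in(0,1/10]$ and*
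$$q\ \ge\ C\,\frac{N}{\epsilon^2}\,\log\frac{2\Theta}{\pi_*}\,\log\frac{\Theta}{\pi_*\epsilon\delta}. \tag{4}$$
*Then, with probability at least $1-\delta$, the matrix $\tilde P$ is stochastic and*
$$\max_{0\le\ell\le L}\ \max_i\ |\tilde h_i^\ell-h_i^\ell|\le\epsilon .$$

For an unweighted graph with default masses, $\Theta=1$ and inverse polynomial $\delta$, the budget is $O(N\epsilon^{-2}\log^2(N/\epsilon))$ at every depth and width. Every node whose top output exceeds its other outputs by more than $2\epsilon$ keeps its predicted class.

**Idea.** We weight each earlier layer by the density $p$ of a random walk run backward from the node of interest. Two quantities have small totals over all layers. The $p$-weighted local variance of the features sums to $O(1)$, because averaging spends squared norm. The Dirichlet energy of $\sqrt p$ sums to a logarithm, because the walk spends entropy. Lemma 3 bounds the sampling error of a layer in terms of these two quantities. It holds for all weights simultaneously, so the dependence of $p$ on the sample does no harm.

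The next result allows some layers to violate (U) and (S). It covers LeakyReLU scores and weight matrices of larger norm, provided the features stay in the unit ball.

**Corollary 1.** *Suppose that $J$ of the layers are only assumed to have $\lambda$-Lipschitz scores and $\lambda$-Lipschitz updates with values in the unit ball. Suppose the other layers are as in Theorem 1, and compute $\Theta$ from them. Then the conclusion holds with the budget (4) multiplied by $C_\lambda^J$, where $C_\lambda$ depends only on $\lambda$.*

**Training on the sample.** Trained weights depend on the sample. For weights stored in $b$ bits, the following applies.

**Corollary 2.** *Fix an input and at most $2^b$ networks as in Theorem 1, with a common upper bound $\Theta$. Replace $\delta$ by $2^{-b}\delta$ in (4). Then, with probability at least $1-\delta$, the conclusion holds for all of them. Consequently, if the loss is an average of $1$-Lipschitz functions of the outputs at any set of nodes, a minimizer on the sample is $2\epsilon$-optimal within this family on $G$.*

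## 5 Limits of the guarantee

### Q1. Can far fewer edges suffice?

At most one logarithm can be saved, even for a single linear layer.

**Theorem 2.** *There is $c>0$ such that the following holds for large $N$ and $N^{-1/20}\le\epsilon\le c$. Let $P$ come from the complete graph with default masses. Let $\tilde P$ be any symmetric stochastic matrix with at most $cN\epsilon^{-2}\log N$ edges. For uniformly random $x\in\{\pm1\}^N$, we have $\|\tilde Px-Px\|_\infty>\epsilon$ with probability at least $1/2$.*

By averaging, any random choice of such a $\tilde P$ that ignores the features fails with probability at least $1/2$ on some fixed input.

### Q2. Can attention be arbitrarily strong?

No. Strong attention lets logarithmically many layers compute an exact majority.

**Theorem 3.** *For every $\beta>1$ there is $\epsilon_\beta>0$ such that the following holds for large odd $n$. On $K_{n,n}$ with default masses, there is a distribution over inputs and networks of width one and depth $O_\beta(\log n)$, satisfying (U), with score $\beta xy$. Every fixed reweighted subgraph with fewer than $n^2/2$ edges has error at least $\epsilon_\beta$ at some node with probability at least $1/30$.*

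### Q3. Is the spectral guarantee enough?

No. Take $K_N$ with $N$ odd. Give a node $o$ the feature $0$, and give the other nodes equally many features $x_j=+1$ and $x_j=-1$. Change the weight of each edge $oj$ to $1+x_j$.

The Laplacian changes by $\mathrm{diag}(x)-\mathbf 1_ox^\top-x\mathbf 1_o^\top$, which has norm at most $1+\sqrt N$. The new graph is therefore a $(1\pm2/\sqrt N)$ spectral approximation. Yet $(Px)_o$ changes from $0$ to $1/2$.

### Q4. Must degrees be preserved?

Step 3 of Algorithm 1 preserves the stationary distribution exactly. A bound that is independent of depth needs this.

**Proposition 1.** *Fix $P$ as in (2), a node $o$, and a random stochastic matrix $\hat P$ with finitely many possible values. There is an input and a network of width two, with $\beta=0$ and $\Theta=1$, that has the following property. Whenever $\hat P$ is irreducible and aperiodic and gives $o$ a different stationary probability than $P$ does, using $\hat P$ causes an error greater than $1$ in some layer.*

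## 6 Conclusion

For residual networks with nonexpansive updates and weak smooth attention, one degree-preserving effective resistance sample of nearly linear size is accurate at every node and layer. We have not closed the gap between $\log N$ and $\log^2N$, and we do not know what happens for $1/20<\beta\le1$. Corollary 2 controls the loss of trained networks, but it does not show that the trained weights are close.

## Appendix A. Proofs

### A.1 Notation and matrix concentration

The letter $C$ denotes absolute constants that may change from line to line. Scaling weights and masses together changes nothing, so assume $\sum_im_i=1$. Put
$$\Delta_{ij}=\tilde w_{ij}-w_{ij},\qquad K=\frac q{2N},\qquad \Lambda=\log\frac{2\Theta}{\pi_*}\ge1,\qquad \langle f,g\rangle=\sum_im_if_ig_i .$$
Both $P$ and $\tilde P$ are self-adjoint for this inner product and fix constants.

For a scalar or vector valued function $f$ on the nodes, define
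$$\mathcal E(f)=\sum_{\text{edges }ij}w_{ij}|f_i-f_j|^2,\qquad V_i(f)=\sum_jP_{ij}|f_j-f_i|^2,$$
$$S_i(f)^2=(P|f|^2)_i-|(Pf)_i|^2=\tfrac12\sum_{j,k}P_{ij}P_{ik}|f_j-f_k|^2 .$$
A tilde marks the same quantity on the sample. We have $\mathcal E(f)=\frac12\langle1,V(f)\rangle$ and $P_{ii}V_i\le S_i^2\le V_i$. Hence, whenever $P_{ii}\ge4/9$,
$$S_i\le\sqrt{V_i}\le\tfrac32S_i . \tag{5}$$
By Cauchy–Schwarz,
$$|f_i-f_j|^2\le R_{ij}\,\mathcal E(f). \tag{6}$$
Taking $f=\mathbf 1_i$ shows that $R_{ij}\ge1/m_i$.

We use Theorem 1.6 of Tropp (2012). Let $M_k$ be independent centered $n_1\times n_2$ matrices with $\|M_k\|\le r$. Suppose $\sum\mathbb EM_kM_k^\top$ and $\sum\mathbb EM_k^\top M_k$ have norm at most $\sigma^2$. Then
$$\Pr\Big[\big\|\textstyle\sum_k M_k\big\|\ge\eta\Big]\le(n_1+n_2)\exp\Big(-\frac{\eta^2/2}{\sigma^2+r\eta/3}\Big).$$

**Lemma 1.** *For each edge, let $\Psi_{ij}$ be a fixed bilinear form on a pair of Euclidean spaces of total dimension $n$. Suppose that for all unit vectors $a,b$,*
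$$|\Psi_{ij}(a,b)|\le UR_{ij},\qquad \sum_{ij}\frac{w_{ij}}{R_{ij}}\|\Psi_{ij}(a,\cdot)\|^2\le U,\qquad \sum_{ij}\frac{w_{ij}}{R_{ij}}\|\Psi_{ij}(\cdot,b)\|^2\le U .$$
*For $0<\eta\le1$, we have $\|\sum_{ij}\Delta_{ij}\Psi_{ij}\|\le\eta$ except with probability $n\exp(-\eta^2K/(4U))$.*

**Proof.** A draw of $ij$ contributes $\Psi_{ij}$ times $w_{ij}/(q\mu_{ij})\le1/(KR_{ij})$. After centering, the contributions satisfy Tropp's hypotheses with $r=2U/K$ and $\sigma^2=U/K$. ∎

Take $\Psi_{ij}(a,b)=(a_i-a_j)(b_i-b_j)$ on functions modulo constants, with norm $\sqrt{\mathcal E}$. Then $U=1$, and we recover the Spielman–Srivastava bound: except with probability $2N\exp(-K/400)$,
$$0.9\,\mathcal E\le\tilde{\mathcal E}\le1.1\,\mathcal E . \tag{7}$$
On this event $\tilde P_{ii}\ge0.45$, so $\tilde P$ is stochastic and (5) holds for it.

### A.2 Attention is a second-order perturbation of convolution

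Fix a layer and write $D_i(h)=T_i(h)-(Ph)_i$. Note that $\beta\exp(2\beta)\le1/18$.

**Lemma 2.** *Let $P$ be any stochastic matrix with $P_{ii}\ge4/9$. Let $h$ and $h'=h+e$ take values in the unit ball, with $\max_j|e_j|\le\epsilon$. Put $\bar S=S_i(h')+S_i(e)$. Then*
$$|D_i(h)|\le\tfrac1{18}S_i(h)^2,\qquad |D_i(h')-D_i(h)|\le\tfrac1{18}\big(\tfrac52\bar S\,S_i(e)+3\epsilon\bar S^2\big). \tag{8}$$

**Proof.** Fix $i$, a coordinate $c$, and $f=h+te$ with $t\in[0,1]$. Let $\sigma_j=s_c(f_i,f_j)-s_c(f_i,f_i)$. For $\tau\in[0,1]$, let $\alpha_\tau$ be the distribution on $j$ proportional to $P_{ij}\exp(\tau\sigma_j)$.

The values of $\sigma$ lie in an interval of length $2\beta$, so $\alpha_\tau\le\exp(2\beta)\alpha_0$. Hence, for scalar functions $g,g'$,
$$|\mathrm{Cov}_{\alpha_\tau}(g,g')|\le\exp(2\beta)S_i(g)S_i(g').$$
Also $S_i(\sigma)\le\beta S_i(f)$. Integrating $\frac d{d\tau}\mathbb E_{\alpha_\tau}g=\mathrm{Cov}_{\alpha_\tau}(\sigma,g)$ gives
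$$|\mathbb E_{\alpha_1}g-\mathbb E_{\alpha_0}g|\le\tfrac1{18}S_i(f)S_i(g).$$
Take $t=0$ and $g=h_{\cdot c}$, and sum the squares over $c$. This proves the first bound.

For the second bound, write
$$\sigma_j=\int_0^1\nabla_ys_c\big(f_i,f_i+\tau(f_j-f_i)\big)\cdot(f_j-f_i)\,d\tau .$$
Its derivative in $t$ satisfies $|\dot\sigma_j|\le\beta|e_j-e_i|+2\beta\epsilon|f_j-f_i|$. By (5), $S_i(\dot\sigma)\le\beta(\frac32S_i(e)+3\epsilon S_i(f))$. Now
$$\frac d{dt}D_i(f)_c=(\mathbb E_{\alpha_1}-\mathbb E_{\alpha_0})e_{\cdot c}+\mathrm{Cov}_{\alpha_1}(\dot\sigma,f_{\cdot c}).$$
The Euclidean norm over $c$ is at most $\frac1{18}(\frac52S_i(f)S_i(e)+3\epsilon S_i(f)^2)$. Use $S_i(f)\le\bar S$ and integrate in $t$. ∎

Since $S_i(h)\le1$ and $1-\frac2{18}-\frac1{18^2}\ge\frac78$, the first bound implies
$$|T_i(h)|^2\le(P|h|^2)_i-\tfrac78S_i(h)^2,\qquad |T_i(h)-h_i|\le2\sqrt{V_i(h)}. \tag{9}$$
Assumption (U) gives $|\phi(z)|\le\theta|z|+1-\theta$. By convexity,
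$$1-|\phi(z)|^2\ge\theta(1-|z|^2). \tag{10}$$
Thus $h^\ell$ stays in the unit ball, and so does $\tilde h^\ell$ on the event (7).

By (9) and (10), the function $f^\ell=1-|h^\ell|^2\in[0,1]$ satisfies $f^{\ell+1}\ge Pf^\ell+\frac78S(h^\ell)^2-\kappa_\ell$. Average against $m$, sum over $\ell$ and use (5). This yields
$$\sum_{\ell<L}\mathcal E(h^\ell)\le2\Theta . \tag{11}$$

### A.3 Sampling preserves nearly antisymmetric messages

For fixed features $h$ in the unit ball, put $z_{ij}=|h_i-h_j|\le2$ and
$$\Gamma(b)=\sum_im_iV_i(h)|b_i|^2=\sum_{\text{edges }ij}w_{ij}z_{ij}^2\big(|b_i|^2+|b_j|^2\big),\qquad Q(b)=\Gamma(b)+\frac{\mathcal E(b)}\Lambda .$$

**Lemma 3.** *For each ordered pair of neighbors, fix a vector $g_{ij}$ with $|g_{ij}|\le z_{ij}$. Let $\xi_i=\sum_j\Delta_{ij}g_{ij}$ and $0<\eta\le1$. Except with probability $CN^3\exp(-\eta^2K/(C\Lambda))$, the following hold for all scalar functions $a$ and vector functions $b$.*

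1. $\sum_ia_i^2|\xi_i|^2/m_i\le\eta^2Q(a)$.
2. *If also $|g_{ij}+g_{ji}|\le z_{ij}^2$ on every edge, then $|\sum_ia_i\,b_i\cdot\xi_i|\le\eta\sqrt{Q(a)Q(b)}$.*

**Proof.** If $h$ is constant, then $g=0$. Otherwise $Q$ is positive definite. Projecting each $b_i$ onto the span of all the $g_{jk}$ does not increase $Q(b)$, so we may assume that $b$ lies in a space of dimension at most $N^3$. Set
$$\Psi_{ij}(a,b)=a_i\,b_i\cdot g_{ij}+a_j\,b_j\cdot g_{ji},\qquad\text{so that}\qquad\sum_{ij}\Delta_{ij}\Psi_{ij}(a,b)=\sum_ia_i\,b_i\cdot\xi_i .$$

*Pointwise bounds.* Fix an edge $ij$, and write $z=z_{ij}$ and $R=R_{ij}$. Let $f_k=\min(|h_k-h_j|,z)$. Then $f_j=0$, $f_i=z$, and on every edge $kl$,
$$|f_kb_k-f_lb_l|\le z_{kl}|b_k|+z|b_k-b_l| .$$
So $\mathcal E(fb)\le2\Gamma(b)+2z^2\mathcal E(b)$. Applying (6) to $fb$ and to $b$ gives
$$z^2|b_i|^2\le2R\max(1,\Lambda z^2)\,Q(b),\qquad |b_i-b_j|^2\le\Lambda R\,Q(b). \tag{12}$$
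The same holds at $j$, and for $a$ in place of $b$. In particular, $z^2a_i^2\le8\Lambda R\,Q(a)$.

*Part 2.* Give both spaces the norm $\sqrt Q$. We claim that
$$|\Psi_{ij}(a,b)|\le3\sqrt{R\,Q(b)}\ \Big[\,|a_i-a_j|+\sqrt\Lambda\,z\,(|a_i|+|a_j|)\Big]. \tag{13}$$
If $\Lambda z^2\ge1$, then (12) gives $|b_i|,|b_j|\le\sqrt{2\Lambda R\,Q(b)}$, and (13) follows. Otherwise (12) gives $z|b_i|,z|b_j|\le\sqrt{2R\,Q(b)}$, and (13) follows from the identity
$$\Psi_{ij}=(a_i-a_j)\,b_i\cdot g_{ij}+a_j(b_i-b_j)\cdot g_{ij}+a_j\,b_j\cdot(g_{ij}+g_{ji}).$$
The same argument proves (13) with $a$ and $b$ exchanged on the right side. For this, rewrite the first two terms of the identity as $a_i(b_i-b_j)\cdot g_{ij}+(a_i-a_j)\,b_j\cdot g_{ij}$.

By (12), the bracket in (13) is at most $C\Lambda\sqrt{R\,Q(a)}$. The sum of its squares over the edges, weighted by $w_{ij}$, is at most $C(\mathcal E(a)+\Lambda\Gamma(a))=C\Lambda Q(a)$. Hence Lemma 1 applies with $U=C\Lambda$.

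*Part 1.* Keep the norm $\sqrt Q$ on $a$, and give $b$ the norm $\|b\|_m^2=\sum_im_i|b_i|^2$. Since $R\ge1/m_i$ and $R\ge1/m_j$,
$$|\Psi_{ij}|\le\sqrt R\,z\,(|a_i|+|a_j|)\,\|b\|_m .$$
By (12), we also have
$$|\Psi_{ij}|\le\sqrt{8\Lambda R\,Q(a)}\,(|b_i|+|b_j|).$$
These give the three hypotheses of Lemma 1 with $U=C\Lambda$. So $|\sum_ia_i\,b_i\cdot\xi_i|\le\eta\sqrt{Q(a)}\,\|b\|_m$ for all $a,b$. Take $b_i=a_i\xi_i/m_i$. ∎

### A.4 The error injected by each layer

Let $r^\ell=\tilde T^\ell(h^\ell)-T^\ell(h^\ell)$ be the error of the sampled layer on the *true* features. Define $\Gamma_\ell$ and $Q_\ell$ from $h^\ell$, and let $\tilde\Gamma_\ell(a)=\sum_im_i\tilde V_i(h^\ell)a_i^2$.

**Lemma 4.** *Let $0<\eta\le1/4$ and $K\ge C\Lambda\eta^{-2}\log(\Theta/(\pi_*\eta\delta))$. With probability at least $1-\delta$, (7) holds and there are $\zeta_\ell\ge0$ with $\sum_\ell\zeta_\ell\le1$ such that, for every $\ell<L$ and all $a,b$ with $|b_i|\le a_i\le\sqrt{2/\pi_*}$,*
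$$\Gamma_\ell(a)\le\tilde\Gamma_\ell(a)+\tfrac12Q_\ell(a)+\zeta_\ell, \tag{14}$$
$$\sum_im_ia_i^2|r_i^\ell|^2\le C\eta^2\big(Q_\ell(a)+\zeta_\ell\big), \tag{15}$$
$$\Big|\sum_im_ia_i\,b_i\cdot r_i^\ell\Big|\le C\eta\big(Q_\ell(a)+Q_\ell(b)+\zeta_\ell\big). \tag{16}$$

**Proof.** Fix a layer and drop its index. Let $k_{ij}$ be the vector with entries $\exp(s_c(h_i,h_j)-s_c(h_i,h_i))$. Each entry is within $z_{ij}/18$ of $1$. Write $T_i-h_i=|T_i-h_i|\,\omega_i$ with $|\omega_i|=1$, and let $\odot$ be the entrywise product. Consider
$$g_{ij}=\tfrac12k_{ij}\odot(h_j-h_i),\qquad g'_{ij}=(k_{ij}-1)\odot\omega_i,\qquad g''_{ij}=\tfrac12z_{ij}^2 .$$
These families do not depend on the sample. All three satisfy the hypothesis of Lemma 3, and $g,g''$ satisfy the extra hypothesis of Part 2. Call the layer *good* if the conclusions of that lemma hold for all three, and *bad* otherwise. Assume (7).

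*Good layers.* Set $\zeta=0$. Part 2 for $g''$, with $b=a$, gives $|\tilde\Gamma(a)-\Gamma(a)|\le2\eta Q(a)$. This proves (14), and also $\tilde\Gamma(a)\le2Q(a)$.

Let $Z_i=m_i+\sum_jw_{ij}(k_{ij}-1)$ be the vector of softmax normalizers. Then
$$Z_i\odot(T_i-h_i)=\sum_jw_{ij}k_{ij}\odot(h_j-h_i),$$
and likewise on the sample. Subtracting the two identities gives
$$\tilde Z_i\odot r_i=2\xi_i-|T_i-h_i|\,\xi_i' , \tag{17}$$
where $\xi,\xi'$ correspond to $g,g'$. The entries of $\tilde Z_i$ are at least $m_i/2$, and $|T_i-h_i|\le2$. So Part 1 gives (15).

The entries of $\tilde Z_i$ are also within $m_i\sqrt{\tilde V_i(h)}$ of $m_i$. By (9) and (17),
$$|m_ir_i-2\xi_i|\le2\sqrt{V_i(h)}\,|\xi_i'|+m_i\sqrt{\tilde V_i(h)}\,|r_i| .$$
Multiply by $a_i^2$ and sum over $i$. By Cauchy–Schwarz, Part 1 and (15), the result is at most
$$C\eta\Big(\sqrt{\Gamma(a)}+\sqrt{\tilde\Gamma(a)}\Big)\sqrt{Q(a)}\le C\eta\,Q(a).$$
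Since $|b_i|\le a_i$, this and Part 2 for $g$ prove (16).

*Bad layers.* Put $A^2=2/\pi_*$ and $\zeta=\Lambda A^2\mathcal E(h)/\eta^2$. Then $\Gamma(a)\le2A^2\mathcal E(h)\le\zeta$, which gives (14). By (9), $|r_i|^2\le8(V_i(h)+\tilde V_i(h))$, and (15) follows from (7).

For (16), write $r=(\tilde P-P)h+\tilde D(h)-D(h)$. By (7) and (8), the last two terms contribute at most $CA^2\mathcal E(h)\le C\eta\zeta$. By summation by parts and Cauchy–Schwarz on each graph, the first contributes at most $3\sqrt{\mathcal E(h)\mathcal E(ab)}$. Moreover,
$$\mathcal E(ab)\le2A^2\big(\mathcal E(a)+\mathcal E(b)\big)\le2A^2\Lambda\big(Q(a)+Q(b)\big).$$
So the first term contributes at most $C\eta\sqrt{\zeta\,(Q(a)+Q(b))}$, and (16) follows.

*Probability.* We have $N\le1/\pi_*$. By the choice of $K$, (7) fails with probability at most $\delta/2$, and each layer is bad with probability at most $\delta\pi_*\eta^2/(8\Lambda\Theta)$. By (11), $\mathbb E\sum_\ell\zeta_\ell\le\delta/2$. Markov's inequality finishes the proof, with no union bound over layers. ∎

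### A.5 The backward walk

Assume (7), and fix a node $o$ and a layer $1\le t\le L$. Put $\rho=1/(7\Theta)$. For $\ell=t-1,\dots,0$, define
$$u^t=\rho+\mathbf 1_o/m_o,\qquad p_i^\ell=\theta_i^\ell u_i^{\ell+1}+(1-\theta_i^\ell)\rho,\qquad u^\ell=\tilde Pp^\ell .$$
By backward induction, $\rho\le p^\ell\le u^{\ell+1}\le2/\pi_*$ and $\langle u^\ell,1\rangle\le8/7$.

**Lemma 5.** *For any input $\tilde h^0$ in the unit ball,*
$$\sum_{\ell<t}\big\langle p^\ell,\tilde S(\tilde h^\ell)^2\big\rangle\le\frac43,\qquad \sum_{\ell<t}\tilde{\mathcal E}\big(\sqrt{p^\ell}\big)\le C\Lambda .$$

**Proof.** Let $f^\ell=1-|\tilde h^\ell|^2$ and $g^\ell=1-|\tilde T^\ell(\tilde h^\ell)|^2$. Both take values in $[0,1]$. By (9), self-adjointness and (10),
$$\langle u^\ell,f^\ell\rangle+\tfrac78\big\langle p^\ell,\tilde S(\tilde h^\ell)^2\big\rangle\le\langle p^\ell,g^\ell\rangle\le\langle u^{\ell+1},f^{\ell+1}\rangle+\rho\kappa_\ell .$$
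After telescoping, the first sum is at most $\frac87(1+\rho\Theta)=\frac{64}{49}\le\frac43$.

For the second sum, let $\Phi(p)=\langle p,\log(p/\rho)\rangle$. This is nonnegative and increasing on functions $p\ge\rho$. Every positive random variable $Y$ satisfies
$$\mathbb E\big[Y^2\log(Y^2/\mathbb EY^2)\big]\ge\mathrm{Var}\,Y .$$
Indeed, normalize $\mathbb EY^2=1$ and use $\log Y\ge1-1/Y$. The left side is then at least $2(1-\mathbb EY)\ge1-(\mathbb EY)^2$.

Apply this to $\sqrt{p^\ell}$ under each row of $\tilde P$, and use (5):
$$\Phi(u^{\ell+1})-\Phi(u^\ell)\ge\Phi(p^\ell)-\Phi(\tilde Pp^\ell)\ge\big\langle1,\tilde S(\sqrt{p^\ell})^2\big\rangle\ge\tfrac89\tilde{\mathcal E}\big(\sqrt{p^\ell}\big).$$
Now telescope, using $\Phi(u^t)=(1+\rho m_o)\log(1+1/(\rho m_o))\le C\Lambda$. ∎

### A.6 Proof of Theorem 1

Let $\eta=c_0\epsilon$ for a small absolute constant $c_0$, and work on the event of Lemma 4. Put $e^\ell=\tilde h^\ell-h^\ell$. We prove slightly more than claimed: we allow any input $\tilde h^0$ in the unit ball with $\max_i|e_i^0|\le\epsilon/10$, even one that depends on the sample.

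Assume inductively that $|e_i^\ell|\le\epsilon$ for all $i$ and all $\ell<t$. Fix a node $o$, and take the weights of Section A.5.

**Step 1: one layer.** Fix $\ell<t$ and drop its index. Put $X_i=\tilde S_i(\tilde h)$ and $Y_i=\tilde S_i(e)/\epsilon$. Both lie in $[0,1]$. The error before the update is
$$y=\tilde T(\tilde h)-T(h)=\tilde Pe+n+r,\qquad\text{where } n=\tilde D(\tilde h)-\tilde D(h).$$
By (8) and $\epsilon\le1/10$,
$$|n_i|\le\frac\epsilon{18}\big(3X_i^2+3.1X_iY_i+0.28Y_i^2\big)\le\frac\epsilon{18}\big(4X_i^2+3Y_i^2\big)\le\frac\epsilon2 .$$
We expand $|y_i|^2$ using three estimates:
$$|(\tilde Pe)_i|^2=(\tilde P|e|^2)_i-\epsilon^2Y_i^2,$$
$$2(\tilde Pe)_i\cdot n_i+|n_i+r_i|^2\le3\epsilon|n_i|+2|r_i|^2\le\epsilon^2\big(\tfrac23X_i^2+\tfrac12Y_i^2\big)+2|r_i|^2,$$
$$2(\tilde Pe)_i\cdot r_i\le2e_i\cdot r_i+3\epsilon Y_i|r_i|\le2e_i\cdot r_i+\tfrac14\epsilon^2Y_i^2+9|r_i|^2 .$$
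The last one uses $|(\tilde Pe)_i-e_i|\le\frac32\epsilon Y_i$, which follows from (5). Adding them gives
$$|y_i|^2\le(\tilde P|e|^2)_i+\epsilon^2\big(\tfrac23X_i^2-\tfrac14Y_i^2\big)+2e_i\cdot r_i+11|r_i|^2 . \tag{18}$$

**Step 2: summing over layers.** By (U), $|e_i^{\ell+1}|^2\le\theta_i^\ell|y_i^\ell|^2$. Hence $\langle u^{\ell+1},|e^{\ell+1}|^2\rangle\le\langle p^\ell,|y^\ell|^2\rangle$. Also $\langle p^\ell,\tilde P|e^\ell|^2\rangle=\langle u^\ell,|e^\ell|^2\rangle$.

Put $B=\sum_{\ell<t}\langle p^\ell,(Y^\ell)^2\rangle$. Pair (18) with $p^\ell$, telescope, and use Lemma 5. Since $|e_o^t|^2\le\langle u^t,|e^t|^2\rangle$, we get
$$|e_o^t|^2\le\epsilon^2\Big(\frac8{700}+\frac89-\frac B4\Big)+\sum_{\ell<t}\big\langle p^\ell,\ 2e^\ell\cdot r^\ell+11|r^\ell|^2\big\rangle . \tag{19}$$

**Step 3: the sampling error.** Set $a^\ell=\sqrt{p^\ell}$ and $b^\ell=a^\ell e^\ell/\epsilon$. These are admissible in Lemma 4. We claim that
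$$\sum_{\ell<t}\big(Q_\ell(a^\ell)+Q_\ell(b^\ell)\big)\le C(1+B). \tag{20}$$

Since $\tilde S_i(h)\le X_i+Y_i$, (5) gives $\tilde\Gamma(a)\le\frac92\langle p,X^2+Y^2\rangle$. By (14),
$$Q(a)\le2\tilde\Gamma(a)+2\mathcal E(a)/\Lambda+2\zeta .$$
Summing over $\ell$ with (7) and Lemma 5 proves (20) for the terms in $a$.

For $b$, we have $\Gamma(b)\le\Gamma(a)$ and $|b_i-b_j|\le|a_i-a_j|+a_i|e_i-e_j|/\epsilon$. Therefore
$$\tilde{\mathcal E}(b)\le2\tilde{\mathcal E}(a)+\tfrac94\langle p,Y^2\rangle .$$
Using (7) and Lemma 5 again completes the proof of (20).

By (15), (16) and (20), the last sum in (19) is at most $C(\epsilon\eta+\eta^2)(1+B)$. Choose $c_0$ so that this is at most $\epsilon^2(1+B)/20$. Since $\frac8{700}+\frac89+\frac1{20}<1$, (19) gives $|e_o^t|\le\epsilon$. This completes the induction. ∎

### A.7 Proofs of the corollaries

**Proof of Corollary 1.** Here $C_\lambda$ may change from line to line. In an exceptional layer, every attention weight is within a factor $C_\lambda$ of the corresponding transition probability. We need two facts about such a layer.

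First, $\tilde T$ is $C_\lambda$-Lipschitz in the norm $\max_i|\cdot|$. Indeed, along $f=h+te$, its $c$th coordinate at $i$ has derivative $\mathbb E_{\alpha_1}e_{\cdot c}+\mathrm{Cov}_{\alpha_1}(\dot\sigma,f_{\cdot c})$ for almost every $t$. The square of this is at most
$$C_\lambda\sum_j\tilde P_{ij}\big(e_{jc}^2+f_{jc}^2\max_k|e_k|^2\big),$$
and we sum over $c$.

Second, identity (17) still holds. It writes $\tilde Z_i\odot r_i$ as $\sum_j\Delta_{ij}g_{ij}$ for fixed vectors with $|g_{ij}|\le C_\lambda$, and these span at most $N$ dimensions. Apply Lemma 1 to the vectors $g_{ij}/m_i$ on the edges at $i$, using $R_{ij}\ge1/m_i$. On the event (7), this gives $\max_i|r_i|\le\eta$ except with probability $CN^2\exp(-\eta^2K/C_\lambda)$.

The exceptional layers cut the network into blocks $0,\dots,J$, some possibly empty. Give block $j$ the tolerance $\epsilon_j=\epsilon M^{j-J}$, and require $\max_i|r_i|\le\epsilon_0$ in each exceptional layer. If $M$ is large enough in terms of $\lambda$, an exceptional layer turns an error $\epsilon_{j-1}$ into an error of at most $\epsilon_j/10$. Section A.6 then applies to block $j$. A union bound over the blocks and the exceptional layers gives the stated budget. ∎

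**Proof of Corollary 2.** Take a union bound over the family. On the resulting event, the two losses of each network differ by at most $\epsilon$. ∎

### A.8 Proofs of the lower bounds

**Proof of Theorem 2.** Put $D=64c\,\epsilon^{-2}\log N$. Call a node a *hub* if it has more than $D$ neighbors in $\tilde P$. There are at most $N/32$ hubs. The columns of $\tilde P$ sum to $1$, so at most $N/8$ rows put more than $1/4$ of their weight on hubs.

Hence at least $N/2$ non-hubs $i$ put weight at most $1/4$ on hubs. For each of them, let $I_i$ consist of $i$ and its non-hub neighbors. Each set has at most $D+1$ elements, and each node lies in at most $D+1$ sets. We can therefore choose $N/(2(D+1)^2)\ge N^{3/4}$ disjoint sets.

For a chosen $i$, the quantity $(\tilde Px)_i-x_i/2$ is a function of the hub signs plus a sum $\sum_{j\in I_i}\gamma_jx_j$, where $\sum_j\gamma_j\ge1/4$. Split $I_i$ into $k=\lfloor(\log N)/5\rfloor$ blocks of size at most $s=\lceil(D+1)/k\rceil$.

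By the Paley–Zygmund inequality, each block sum is at least half the Euclidean norm of its coefficients with probability at least $3/32$. So with probability at least $(3/32)^k\ge N^{-1/2}$, the whole sum is at least $1/(8\sqrt s)$. This exceeds $2\epsilon$ when $c$ is small. The same holds for the negative of the sum.

Conditionally on the hub signs, the events $|(\tilde Px)_i-x_i/2|>2\epsilon$ are therefore independent over the chosen $i$, and each has probability at least $N^{-1/2}$. One of them occurs with probability $1-o(1)$. Finally, $\max_i|(Px)_i-x_i/2|\le\epsilon$ with probability $1-o(1)$, by Chebyshev's inequality for $\sum_jx_j$. ∎

**Proof of Theorem 3.** Give the left nodes independent uniform signs $x_j$ and clamp them to these values. The right nodes start at $0$ and use the identity update. Let $\bar x$ be the mean of the signs. Since $n$ is odd, $|\bar x|\ge1/n$.

On the full graph, the common value $y$ of the right nodes evolves by
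$$y\mapsto(1-\nu)y+\nu\tanh(\beta y+\operatorname{artanh}\bar x).$$
Here $\nu\ge\nu_0=1/(1+\exp(2\beta))$ is the attention paid to the left side, and $\operatorname{artanh}(\pm1)=\pm\infty$.

Let $\beta'=(1+\beta)/2$, and choose $\epsilon_\beta\in(0,1)$ so that $\tanh(\beta y)\ge\beta'y$ on $[0,\epsilon_\beta]$. Suppose $\bar x>0$. After one layer, $y\ge1/(2n)$. Each later layer outputs at least $(1+\nu_0(\beta'-1))\min(y,\epsilon_\beta)$. The case $\bar x<0$ is symmetric. So after $O_\beta(\log n)$ layers, the output has the sign of $\bar x$ and magnitude at least $\epsilon_\beta$.

In a subgraph with fewer than $n^2/2$ edges, some right node sees fewer than $n/2$ signs, and its output depends only on those. By Chebyshev's inequality, their sum has magnitude at most $\sqrt n$ with probability at least $1/2$. By the central limit theorem, for large $n$ the unseen sum exceeds $\sqrt n$ with probability at least $0.07$, and it falls below $-\sqrt n$ with the same probability. The output therefore fails to have the sign of $\bar x$ with probability at least $0.035>1/30$. ∎

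**Proof of Proposition 1.** Identify $\mathbb R^2$ with $\mathbb C$ and take $h^0\equiv1$. Node $o$ multiplies by $\exp(\mathrm i\tau)$ in every layer, and all other updates are the identity. Call this diagonal matrix $U_\tau$.

Let $M$ be an irreducible aperiodic stochastic matrix with stationary distribution $\pi^M$. As $\tau\to0$, the matrix $U_\tau M$ has a simple eigenvalue $1+\mathrm i\tau\pi_o^M+O(\tau^2)$, and its other eigenvalues stay in a disc of radius less than $1$. Hence, for every $s>0$,
$$(U_\tau M)^{\lfloor s/\tau\rfloor}\mathbf 1\to\exp(\mathrm is\pi_o^M)\,\mathbf 1 .$$
For $s=3/|\pi_o^{\hat P}-\pi_o^P|$, the limits for $\hat P$ and $P$ differ by more than $1.9$ at every node. Since $\hat P$ has finitely many possible values, one small $\tau$ and one large $L$ serve for all of them. ∎
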